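# A duality-gap proof of Mizuno's polynomiality theorem for the Kojima–Megiddo–Mizuno infeasible interior-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno proves that the Kojima–Megiddo–Mizuno algorithm, with a suitable initial point, neighborhood, step rule and stopping test, terminates in $O(n^2L)$ iterations whether or not the linear program is feasible. Here $L\ge1$ is the logarithm of the required error reduction. The usual proofs estimate the scaled Newton direction in order to exclude short steps. We give a proof which needs no such estimate: a short step decreases the duality gap of an auxiliary point, and this gap is a linear function. The proof is self-contained and gives the better bound $O(nL)$ for the same algorithm under the same hypotheses. The argument also yields an $O(\sqrt nL)$-iteration variant which uses a narrow neighborhood.

**Key Words:** Linear Programming, Infeasible Interior-Point Algorithm, Duality Gap, Iteration Complexity.

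**Abbreviated Title:** A duality-gap proof of polynomiality.

## 1 Introduction

An infeasible interior-point algorithm keeps the primal variables and dual slacks positive, but does not require them to satisfy the equality constraints. Kojima, Megiddo and Mizuno [3] establish global convergence of such an algorithm. Zhang [10] obtains an $O(n^2L)$ bound when the problems are feasible. Mizuno [4, Theorem 2.1] removes the feasibility assumption by adding a stopping test, which certifies that a prescribed box contains no optimal solution. Kojima [2] makes the basic lemmas more flexible, and Wright [8, Chapter 6] gives the simplest treatment that we know. These analyses decompose the Newton direction, bound its norm after scaling by $(X/Z)^{\pm1/2}$, and deduce a lower bound of order $1/n^2$ on every step length.

In this paper, we prove Mizuno's theorem by showing that short steps also make progress. A step can be short only if $\Delta x^T\Delta z$ is very negative. Since the duality gap is linear on the solutions of the equality constraints, a negative $\Delta x^T\Delta z$ decreases the gap $d$ of an auxiliary solution of those constraints. A long step decreases $x^Tz$. Hence $d+Kx^Tz$, for a constant $K$, decreases geometrically. The scaling matrices, the projections and the norm estimates for the direction all disappear, and the bound improves to $O(nL)$.

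Several ingredients are known. The auxiliary sequence is Zhang's [10]. Lemma 3.1 combines the step length calculation of [3] with an inequality used by Mizuno, Todd and Ye [5]. Lemma 3.3, which justifies the stopping test, is Mizuno's [4]. We prove all of them below. Our contribution is the use of the gap of the auxiliary sequence as a potential.

Bounds of $O(nL)$ are known for other infeasible algorithms, including those of Mizuno [4, Section 4], Roos [7], Gu et al. [1], and Yang and Yamashita [9]. We have not found this bound in the literature for the algorithm treated here. Mizuno, Todd and Ye [6] obtain $O(\sqrt nL)$ bounds by way of artificial problems. In Section 4, which is not needed for the main theorem, we obtain that order directly for a damped Newton variant.

## 2 The algorithm and its iteration bound

Let $A$ be an $m\times n$ matrix of rank $m$, $b\in R^m$ and $c\in R^n$. We treat the pair

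$$\text{(P)}\quad \text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

$$\text{(D)}\quad \text{Maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0.$$

Neither problem is assumed to be feasible. Dropping the sign constraints gives the affine space

$$\mathcal L=\{(x,y,z): Ax=b,\ A^Ty+z=c\}.$$

Let $\rho>0$ be so large that some $(u,v,w)\in\mathcal L$ satisfies $\|(u,w)\|_\infty\le\rho$, and fix such a point. This is the hypothesis $\rho\ge\rho_0$ of [4].

Choose $0<\gamma<1$, $0<\gamma_0\le1$, $0<\beta_1<\beta_2<1$, and positive numbers $\epsilon,\epsilon_p,\epsilon_d,\omega^*$. With $e=(1,\dots,1)^T$, the initial point is $(x^1,y^1,z^1)=\gamma_0\rho(e,0,e)$. The neighborhood is

$$\begin{aligned}\mathcal N'=\{(x,y,z):\ &x>0,\ z>0,\ \ x_iz_i\ge\gamma x^Tz/n\ \ (i=1,\dots,n),\\ &\|Ax^1-b\|\,x^Tz\ge\|Ax-b\|\,(x^1)^Tz^1,\\ &\|A^Ty^1+z^1-c\|\,x^Tz\ge\|A^Ty+z-c\|\,(x^1)^Tz^1\}.\end{aligned}$$

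Write $g_k=(x^k)^Tz^k$, $X^k=\mathrm{diag}(x^k)$ and $Z^k=\mathrm{diag}(z^k)$. The Newton direction at the $k$th iterate is the unique solution of

$$\begin{pmatrix}A&0&0\\0&A^T&I\\Z^k&0&X^k\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y\\\Delta z\end{pmatrix}=\begin{pmatrix}b-Ax^k\\c-A^Ty^k-z^k\\(\beta_1g_k/n)e-X^kz^k\end{pmatrix}.\tag{1}$$

**The Kojima–Megiddo–Mizuno algorithm, as specialized in [4]**

**Step 1:** Set $k=1$ and $\theta_1=1$.

**Step 2:** Stop if

$$g_k\le\epsilon,\quad\|Ax^k-b\|\le\epsilon_p\quad\text{and}\quad\|A^Ty^k+z^k-c\|\le\epsilon_d,\tag{2}$$

or if $\|(x^k,z^k)\|_1>\omega^*$, or if

$$\gamma_0^2\theta_k\rho\,\|(x^k,z^k)\|_1>(1+\gamma_0)g_k.\tag{3}$$

**Step 3:** Solve (1). Put $(x(\alpha),y(\alpha),z(\alpha))=(x^k,y^k,z^k)+\alpha(\Delta x,\Delta y,\Delta z)$ and $g(\alpha)=x(\alpha)^Tz(\alpha)$.

**Step 4:** Let $\alpha_k$ be the supremum of those $\tilde\alpha\in[0,1]$ for which

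$$(x(\alpha),y(\alpha),z(\alpha))\in\mathcal N'\quad\text{and}\quad g(\alpha)\le(1-\alpha(1-\beta_2))g_k\qquad\text{for all }\alpha\in[0,\tilde\alpha].$$

**Step 5:** Set $(x^{k+1},y^{k+1},z^{k+1})=(x(\alpha_k),y(\alpha_k),z(\alpha_k))$ and $\theta_{k+1}=(1-\alpha_k)\theta_k$. Replace $k$ by $k+1$ and return to Step 2.

The further decrease condition in [4], with a parameter $\beta_3\in(\beta_2,1)$, holds automatically for this step. If the supremum in Step 4 is not attained, then some product $x_iz_i$ vanishes at the new point. In that case $x^Tz$ and both residuals vanish too, and the algorithm stops at an optimal solution.

To state the theorem, put

$$L'=\max\{\ln(g_1/\epsilon),\ \ln(\|Ax^1-b\|/\epsilon_p),\ \ln(\|A^Ty^1+z^1-c\|/\epsilon_d)\},$$

$$\kappa=\min\{(1-\gamma)\beta_1,\ \beta_2-\beta_1\},\qquad C=\frac9{\gamma_0^2},\qquad K=\frac{C+3/\gamma^2}{1-\beta_2}.$$

We may assume $L'>0$, since otherwise the initial point satisfies (2).

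**Theorem 2.1** *The algorithm stops after at most*

$$1+\frac{2K}{\kappa}\,n\,\bigl(L'+\ln(2K)\bigr)$$

*Newton steps. This number is $O(nL')$ when $L'\ge1$ and $\gamma,\gamma_0,\beta_1,\beta_2$ do not depend on the data. If the algorithm stops by (3), then no pair of optimal solutions $x^*$ of (P) and $(y^*,z^*)$ of (D) satisfies $\|(x^*,z^*)\|_\infty\le\rho$.*

This contains Theorem 2.1 of [4], whose bound is $O(n^2L')$. Remark 3.4 makes the comparison in the degenerate range $L'<1$.

We record two standard invariants. By (1), a step of length $\alpha$ multiplies both residuals by $1-\alpha$, so

$$(Ax^k-b,\ A^Ty^k+z^k-c)=\theta_k(Ax^1-b,\ A^Ty^1+z^1-c).\tag{4}$$

Moreover,

$$g_k\ge\theta_kg_1=n\theta_k\gamma_0^2\rho^2.\tag{5}$$

If an initial residual is nonzero, (5) follows from (4) and the definition of $\mathcal N'$. If both are zero, (1) gives $\Delta x^T\Delta z=0$ and hence $g_{k+1}=(1-\alpha_k+\beta_1\alpha_k)g_k$, so (5) follows by induction.

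## 3 Proof of the Theorem

In the first two lemmas, $k$ is an iteration at which the algorithm does not stop. In the proofs we write $x,z,g,\theta$ for $x^k,z^k,g_k,\theta_k$. The first lemma says that a short step forces $\Delta x^T\Delta z$ to be very negative.

**Lemma 3.1** *We have*

$$\alpha_k\,\Delta x^T\Delta z\le\left(\frac{2\alpha_k}{\gamma^2}-\frac\kappa n\right)g_k.$$

**Proof:** Let $S=\sum_i|\Delta x_i\Delta z_i|$. The last row of (1) gives

$$\begin{aligned}x_i(\alpha)z_i(\alpha)&=(1-\alpha)x_iz_i+\alpha(\beta_1g/n+\alpha\Delta x_i\Delta z_i),\\ g(\alpha)&=(1-\alpha)g+\alpha(\beta_1g+\alpha\Delta x^T\Delta z).\end{aligned}\tag{6}$$

Suppose that $0<\alpha\le1$ and $\alpha S\le\kappa g/n$. Both $|\Delta x^T\Delta z|$ and $|\Delta x_i\Delta z_i-\gamma\Delta x^T\Delta z/n|$ are at most $S$. So (6) and the choice of $\kappa$ give

$$(1-\alpha)g<g(\alpha)\le(1-\alpha(1-\beta_2))g,$$

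$$x_i(\alpha)z_i(\alpha)-\gamma g(\alpha)/n\ge\alpha\bigl((1-\gamma)\beta_1g/n-\alpha S\bigr)\ge0.$$

The lower bound on $g(\alpha)$ preserves the two residual conditions in $\mathcal N'$. The products $x_i(\alpha)z_i(\alpha)$ are positive for all such $\alpha$, so no coordinate changes sign. Thus every such $\alpha$ passes the tests of Step 4. Hence $\alpha_k=1$ or $\alpha_kS\ge\kappa g/n$, and in both cases

$$\alpha_k(S+g)\ge\kappa g/n.\tag{7}$$

The last row of (1) also gives

$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=\frac{\beta_1g}{nx_iz_i}-1\in[-1,1/\gamma].$$

From $4st\le(s+t)^2$ we obtain $\Delta x_i\Delta z_i\le x_iz_i/(4\gamma^2)$. Therefore

$$S+\Delta x^T\Delta z=2\sum_i\max\{\Delta x_i\Delta z_i,0\}\le\frac g{2\gamma^2}.$$

So $S+g\le2g/\gamma^2-\Delta x^T\Delta z$, and the lemma follows from (7). □

Define the auxiliary points and their gaps by

$$(\tilde x^k,\tilde y^k,\tilde z^k)=(x^k,y^k,z^k)-\theta_k(x^1-u,\ y^1-v,\ z^1-w),\qquad d_k=(\tilde x^k)^T\tilde z^k.$$

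By (4), these points lie in $\mathcal L$. They need not be nonnegative, and $d_k$ may have either sign.

**Lemma 3.2** *We have*

$$d_{k+1}=(1-\alpha_k)d_k+\alpha_k(\beta_1g_k+\Delta x^T\Delta z)\qquad\text{and}\qquad|d_k|\le Cg_k.$$

**Proof:** The full Newton point $(x(1),y(1),z(1))$ lies in $\mathcal L$, and by definition

$$(\tilde x^{k+1},\tilde y^{k+1},\tilde z^{k+1})=(1-\alpha_k)(\tilde x^k,\tilde y^k,\tilde z^k)+\alpha_k(x(1),y(1),z(1)).$$

On $\mathcal L$, the function $x^Tz$ equals the linear function $c^Tx-b^Ty$. Hence $d_{k+1}=(1-\alpha_k)d_k+\alpha_kg(1)$, and (6) gives the identity.

The entries of $x^1-u$ and $z^1-w$ are at most $2\rho$ in absolute value. Expanding $d_k$ and using $\theta\le1$, we get

$$|d_k|\le g+2\theta\rho\|(x,z)\|_1+4n\theta\rho^2.\tag{8}$$

The second term is at most $4g/\gamma_0^2$ because (3) fails. The third is at most $4g/\gamma_0^2$ by (5). □

We now count the iterations. The two lemmas, the definition of $K$ and the decrease condition in Step 4 give

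$$d_{k+1}-d_k\le\alpha_k\left(C+\frac3{\gamma^2}\right)g_k-\frac\kappa ng_k\le K(g_k-g_{k+1})-\frac\kappa ng_k.$$

Put $W_k=d_k+Kg_k$. Since $K\ge C+1$, Lemma 3.2 gives $g_k\le W_k\le2Kg_k$. Therefore

$$W_{k+1}\le W_k-\frac\kappa ng_k\le\left(1-\frac\kappa{2Kn}\right)W_k.$$

If the algorithm does not stop at iteration $k$, it follows that

$$\exp(-L')\,g_1<g_k\le W_k\le2Kg_1\exp\left(-\frac{\kappa(k-1)}{2Kn}\right).$$

The first inequality holds because otherwise (5) would give $\theta_k\le\exp(-L')$, and (2) would hold by (4). Taking logarithms proves the iteration bound.

The assertion about the stopping test is the next lemma, for which we give Mizuno's argument.

**Lemma 3.3** *If (P) and (D) have optimal solutions $x^*$ and $(y^*,z^*)$ with $\|(x^*,z^*)\|_\infty\le\rho$, then (3) fails at every iterate.*

**Proof:** Put $\hat x=\theta x^1+(1-\theta)x^*$ and $\hat z=\theta z^1+(1-\theta)z^*$. Their entries lie in $[\theta\gamma_0\rho,\rho]$. Since $x_i^*z_i^*=0$, one of $\hat x_i,\hat z_i$ equals $\theta\gamma_0\rho$ for each $i$. By (4), $x-\hat x$ is in the null space of $A$ and $z-\hat z$ is in the range of $A^T$, so these two vectors are orthogonal. Hence

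$$\theta\gamma_0\rho\|(x,z)\|_1\le\hat z^Tx+\hat x^Tz=g+\hat x^T\hat z\le g+n\theta\gamma_0\rho^2.\tag{9}$$

By (5), the right side is at most $(1+1/\gamma_0)g$, so (3) fails. □

This completes the proof of Theorem 2.1.

**Remark 3.4** Bounds such as $O(n^2L')$ are normally read with $L'\ge1$. For smaller $L'$, the bound $O(1+n^2L')$ follows by looking at the first step. There $x(1)-u$ and $z(1)-w$ are orthogonal, with sum $(1+\beta_1)\gamma_0\rho e-u-w$. Thus $\|\Delta x\|,\|\Delta z\|\le6\rho\sqrt n$ and $S\le36g_1/\gamma_0^2$. By (7) and Step 4, $g_2\le\exp(-\delta/n)g_1$ for a constant $\delta>0$. So one step suffices if $L'\le\delta/n$, and otherwise $n(L'+1)=O(n^2L')$.

## 4 An $O(\sqrt nL)$-iteration variant

We now apply the same potential in a narrow neighborhood. The algorithm below is different from the predictor-corrector algorithm of [4, Section 4]. It uses the feasibility direction of Gu et al. [1] with a damped step. We keep the hypothesis on $\rho$ and take $\gamma_0=1$.

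**An $O(\sqrt nL)$-iteration algorithm**

**Step 1:** Set $k=1$, $\theta_1=1$, $\nu=1/(4\sqrt n)$ and $(x^1,y^1,z^1)=\rho(e,0,e)$.

**Step 2:** Stop if (2) holds or if $\|(x^k,z^k)\|_1>3n\rho$.

**Step 3:** Put $\mu_k=\theta_k\rho^2$ and $r=(1-\nu)\mu_ke-X^kz^k$. Solve (1) with its right side replaced by $\bigl(\nu(b-Ax^k),\ \nu(c-A^Ty^k-z^k),\ r\bigr)$.

**Step 4:** Put $S=\sum_i|\Delta x_i\Delta z_i|$. Let $\alpha_k$ be the largest $\alpha\le1$ with $\alpha S\le3\mu_k/16$.

**Step 5:** Take the step of length $\alpha_k$ and set $\theta_{k+1}=(1-\alpha_k\nu)\theta_k$. Replace $k$ by $k+1$ and return to Step 2.

**Theorem 4.1** *This algorithm stops after at most $1+48\sqrt n\,(L'+2)$ Newton steps. If it stops because $\|(x^k,z^k)\|_1>3n\rho$, then no pair of optimal solutions satisfies $\|(x^*,z^*)\|_\infty\le\rho$.*

Relation (4) still holds. The following lemma takes the place of Lemma 3.1.

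**Lemma 4.2** *Every iterate satisfies $x^k>0$, $z^k>0$ and $\|X^kz^k-\mu_ke\|\le\mu_k/4$ in the Euclidean norm. Every step satisfies $\alpha_k\Delta x^T\Delta z\le(\alpha_k/2-3/16)\mu_k$.*

**Proof:** The first assertion holds for $k=1$. Assume it for $k$, and let $X(\alpha)=\mathrm{diag}(x(\alpha))$. For $0\le\alpha\le\alpha_k$, expanding as in (6) and using $\nu\le1/4$ gives

$$\|X(\alpha)z(\alpha)-(1-\alpha\nu)\mu_ke\|\le(1-\alpha)\mu_k/4+\alpha^2S\le(1-\alpha\nu)\mu_k/4.$$

In particular the products stay positive along the step, and the assertion follows for $k+1$.

Next, $\|r\|\le\mu_k/2$ and $x_i^kz_i^k\ge3\mu_k/4$. Since $4x_i^kz_i^k\Delta x_i\Delta z_i\le r_i^2$, summing the positive products gives $S+\Delta x^T\Delta z\le\mu_k/6$. Step 4 gives $\alpha_k(S+\mu_k/4)\ge3\mu_k/16$. These two inequalities imply the second assertion. □

We now prove Theorem 4.1. Lemma 4.2 gives $|g_k-n\mu_k|\le\nu n\mu_k$, so $e^Tr\le0$ and $g_k\le2n\mu_k$. If an optimal pair lies in the box, then (9), whose derivation does not use (5), gives $\|(x^k,z^k)\|_1\le3n\rho$. This proves the assertion about the stopping test.

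Define the auxiliary points and $d_k$ as in Section 3, and suppose that the algorithm does not stop at iteration $k$. By (8), $|d_k|\le12n\mu_k$. The point $(x(1/\nu),y(1/\nu),z(1/\nu))$ lies in $\mathcal L$, and its gap is

$$g_k+e^Tr/\nu+\Delta x^T\Delta z/\nu^2\le2n\mu_k+16n\,\Delta x^T\Delta z.$$

The auxiliary point moves the fraction $\alpha_k\nu$ of the way toward this point. Linearity of the gap and Lemma 4.2 therefore give

$$d_{k+1}-d_k\le(12+2+8)\alpha_k\nu n\mu_k-3\nu n\mu_k=22n(\mu_k-\mu_{k+1})-3\nu n\mu_k.$$

Thus $W_k=d_k+22n\mu_k$ satisfies $10n\mu_k\le W_k\le34n\mu_k$ and $W_{k+1}\le(1-\nu/12)W_k$. Since (2) fails and $g_k\le2\theta_kg_1$, we obtain

$$\exp(-L')<2\theta_k\le6.8\exp\left(-\frac{k-1}{48\sqrt n}\right).$$

As $\ln6.8<2$, Theorem 4.1 follows.
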